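# Inspect Again? Near-Optimal Checkpointed Recovery over All Adaptive Policies with Fresh Binary Diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

After a stateful workflow fails, a controller may pay for noisy checks of its prefixes before restoring a checkpoint. The existing compiler for this problem optimizes over depth-limited trees that never revisit a boundary. The best such tree can cost an unbounded factor more than necessary. We compile a policy within a factor $1+\varepsilon$ of the best randomized adaptive policy, with no restriction on depth, repetition, or terminal checkpoint. It meets the risk cap $\delta\le1/2$ in every fault state, without slack. Checks must have known binary laws, fresh randomness, and positive costs, but may be arbitrarily weak or asymmetric. Fix $\varepsilon$, $\delta$, the ratio between each check's two conditional costs, and the ratio of the failure penalty to the optimum. Compilation then takes polynomial time when the input numbers have polylogarithmic bit length, and quasi-polynomial time otherwise.

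## 1 Introduction

A flaky test rejects a recent checkpoint. The controller can accept that report and roll back further, repeat the test, or try a more reliable test elsewhere. When replay is expensive, the freedom to reconsider a report can determine almost the entire cost of recovery.

Anonymous (2026) formulate this choice as cost minimization under a risk cap in every fault state. Their main theorem optimizes over *ordered trees*, which discard one side of the candidate interval after each report and use at most $D$ services. Three costs per subtree give an exact algorithm and an additive approximation within that class. They also show that ordering can be arbitrarily expensive, and they give no approximation guarantee against general policies.

We give a $1+\varepsilon$ guarantee against all adaptive policies, for positive service costs and $\delta\le1/2$. The running time is

$$N^{O(1)}\exp\!\Big(\big(\omega\varepsilon^{-1}\log(\kappa L)\big)^{O(1)}\Big).$$

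Here $N$ is the input length, $L$ is the bit length of one number, and $\omega$ bounds the ratio between a service's two conditional costs. The parameter $\kappa$ is $1/\delta$ in the default model without a failure penalty. The exponential factor does not involve the number of checkpoints, the number of services, or a horizon. Noise rates and price ranges enter it only through $\log L$.

A general policy can reach posteriors with as many free coordinates as there are checkpoints. Three reductions control them. First, once risk is priced, a small submenu supports a nearly optimal policy. Second, weak checks can be grouped into informative batches at a small multiplicative loss. Third, informative checks require only a short memory, because many reports cannot usually separate two states that both remain plausible.

## 2 Checkpoints, services, and the unrestricted objective

We use the model of Anonymous (2026). The first fault $J\in\{1,\dots,n\}$ has prior $b$. Restoring checkpoint $K\in\{0,\dots,n-1\}$ is safe when $K<J$ and costs $R_K$, where $R_0\ge\dots\ge R_{n-1}\ge0$. We assume $R_0>0$, since otherwise restart is optimal.

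A service $s$ tests a boundary $a_s\in\{1,\dots,n-1\}$. Its *truth* is bad if $J\le a_s$ and good otherwise. It has false-clean probability $\alpha_s$, false-bad probability $\beta_s$, and conditional mean costs $t_s^b,t_s^g>0$. Every call uses fresh randomness.

**Policies.** A policy chooses calls and a final checkpoint from earlier reports and private coins. It must stop almost surely in every state. Its *work* $X$ is $R_K$ plus the conditional mean costs of its calls, so expected work equals expected executed cost. Write

$$C_j=\mathbb E_jX,\qquad r_j=\mathbb P_j(K\ge j),\qquad F=\sum_jb_j(C_j+\lambda r_j),$$

where $\lambda\ge0$ is the failure penalty. Our benchmark is

$$\mathrm{OPT}=\inf\{F(\pi):\ r_j(\pi)\le\delta\text{ for all }j\}.\tag{1}$$

The input has length $N$. Each number is a ratio of integers of size at most $2^L$, with $2\le L\le N$. The integer $\omega$ bounds every ratio $t_s^b/t_s^g$ and its inverse. It does not restrict the relative costs of different services.

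**Information and price.** Services with $\alpha+\beta=1$ are coin flips and can be deleted. After relabeling reports, $\alpha+\beta<1$. Put

$$x=\frac{1-\alpha-\beta}{1-\alpha+\beta},\qquad y=\frac{1-\alpha-\beta}{1+\alpha-\beta},\qquad m=\frac y{x+y}.$$

Encode bad truth by $\sigma=1$ and good truth by $\sigma=-1$. The bad and clean reports then have probabilities

$$m(1+\sigma x)\quad\text{and}\quad(1-m)(1-\sigma y).\tag{2}$$

The service has *information* $h_s=xy\in(0,1]$, *price* $c_s=\min(t_s^b,t_s^g)$, and *rate* $\rho_s=c_s/h_s$.

**Accuracy parameters.** Let $\kappa\ge\max\{1/\delta,\lambda/\mathrm{OPT}\}$ be a given integer. Lemma 1 supplies a computable valid choice. All implicit constants are absolute. We take $1/\varepsilon$ to be a sufficiently large integer, prove a ratio $1+O(\varepsilon)$, and then rescale. Set

$$\theta=\Big(\frac{\varepsilon}{\omega\kappa L}\Big)^5,\qquad Q=\big\lceil c_0\,\omega\varepsilon^{-1}\log^2(1/\theta)\big\rceil,\qquad\Gamma=\omega Q/\varepsilon^6,\tag{3}$$

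for a large constant $c_0$. Then $L\theta(\omega Q+\kappa)=O(\varepsilon)$.

## 3 Cap the cost of rare failures

An event of small probability can dominate the objective if it triggers an expensive replay. We first bound that cost by a scale that every safe policy must pay.

**Landmarks.** The *levels* are the $2L+3$ powers of two from $2^{-L-2}$ to $2^L$. At level $v$, let $A_v=\{0\}\cup\{a_s:\rho_s\le v\}$. Group checkpoints by $\lfloor\log_{1+\varepsilon}R_a\rfloor$, with a separate group for zero cost. These $O(L/\varepsilon)$ groups are intervals. The *landmarks* of level $v$ are the first and last elements of $A_v$ in each group, together with $n$.

The routine $\mathrm{Locate}(v)$ finds the consecutive landmarks $e<J\le e'$. It uses binary search, repeating a service of smallest rate at each tested landmark. Its work is at most $\varepsilon Qv$ and its error probability is at most $\theta$ (Appendix A.1).

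Let $\ell_j$ be the least level $v$ at which some $a\in A_v$ satisfies $a<j$ and $R_a\le v$.

**Lemma 1 (A necessary scale).** *If $r_i\le1/2$ for all $i$, then $C_j\ge\ell_j/264$ for all $j$. Thus $\mathrm{OPT}\ge\sum_jb_j\ell_j/264$ when $\delta\le1/2$.*

**The guard.** A policy's *meter* adds up the prices of its calls and its final payment $R_K$. Level $v$ *falls due* just before the first payment that would take the meter above $Qv$. The guard processes due levels in increasing order. It runs $\mathrm{Locate}(v)$, off the meter, and stops at checkpoint $e$ if $R_e\le2v$. Otherwise the policy continues. Put $u_j=2\omega Q\ell_j$.

**Lemma 2 (Guarded work).** *The guarded version $\pi^g$ of any policy $\pi$ has bounded depth, and*

$$C_j(\pi^g)\le(1+3\varepsilon)\,\mathbb E_j^\pi\min(X,u_j)+4\theta u_j,\qquad r_j(\pi^g)\le r_j(\pi)+(2L+3)\theta.$$

*This also holds if $\pi$ uses additional services with cost ratio at most $\omega$.*

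**Pricing risk.** For multipliers $\mu_j\ge0$, define

$$F_\mu=F+\sum_j\mu_jr_j,\qquad B_\mu=\mathrm{OPT}+\delta\sum_j\mu_j,\qquad\nu_j=b_ju_j+\lambda b_j+\mu_j.$$

Let $\widehat F_\mu$ be $F_\mu$ with work capped at $u_j$ in state $j$. Changing a run on an event of probability $p_j$ in state $j$ changes $\widehat F_\mu$ by at most $\sum_j\nu_jp_j$. Write $|\nu|=\sum_j\nu_j$. Lemma 1 gives $|\nu|\le(528\omega Q+\kappa)B_\mu$. Therefore

$$L\theta|\nu|=O(\varepsilon)B_\mu,\qquad F_\mu(\pi^g)\le(1+3\varepsilon)\widehat F_\mu(\pi)+O(\varepsilon)B_\mu.\tag{4}$$

## 4 Planning beyond the ordered class

**Theorem 3 (Compilation against all adaptive policies).** *Consider the model of Section 2 with $0<\delta\le1/2$, positive service costs of conditional ratio at most $\omega$, and $\kappa\ge\max\{1/\delta,\lambda/\mathrm{OPT}\}$. For every $\varepsilon\in(0,1)$, a deterministic algorithm outputs a randomized policy with*

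$$F\le(1+\varepsilon)\,\mathrm{OPT},\qquad r_j\le\delta\quad\text{for every }j.$$

*The algorithm can be implemented with either of the following bit complexities:*

$$\text{(i)}\ \ N^{O(1)}\exp\!\Big(\big(\omega\varepsilon^{-1}\log(\kappa L)\big)^{O(1)}\Big),\qquad\text{(ii)}\ \ \exp\!\Big(\big(\varepsilon^{-1}\log(N\kappa\omega)\big)^{O(1)}\Big).$$

For an absolute $c>0$, bound (i) has the form $f(\varepsilon,\omega)N^{O(1)}$ whenever $\kappa L\le\exp((\log N)^c)$. This gives an efficient polynomial-time approximation scheme for fixed $\omega$, fixed $\delta$, $\lambda=0$, and numbers of polylogarithmic bit length. For fixed $\varepsilon$, bound (ii) remains quasi-polynomial when $\kappa$ and $\omega$ are polynomial in $N$.

The compiler applies the next three propositions to a sequence of multipliers $\mu$.

### 4.1 A small menu suffices

**Proposition 4 (Menu reduction).** *Given $\mu$, one can select $e^{O(\Gamma)}$ services that support a bounded-depth policy with $F_\mu\le(1+O(\varepsilon))B_\mu$. Selection takes $e^{O(\Gamma)}$ times a polynomial in the lengths of the input and $\mu$.*

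Replacing a service by a nearby one changes its truth only for states between the two boundaries. An adaptive search might concentrate on exactly those states. We show that a nearly optimal policy collects only $O(\Gamma)$ information within the landmark interval containing the fault. It can therefore rarely concentrate on the true cell of an exponentially finer partition.

### 4.2 Weak checks can be batched

The boundaries of a menu divide the states into intervals, called *atoms*. States in one atom have identical observation laws. For a menu with $n'$ atoms, put $d=\lceil\log_2n'\rceil+1$ and $\eta=\varepsilon^2/d^3$.

**Proposition 5 (Batching).** *Each service $s$ has an explicitly computable binary batch at the same boundary, with information at least $\eta^6$. Under either truth, the batch uses at most $M_s$ calls to $s$ in expectation. Charge it $M_s$ times the costs of $s$, and let $V^*$ be the infimum of $F_\mu$ over finite decision trees of batches. Then*

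$$V^*\le(1+O(\varepsilon))F_\mu(\pi)$$

*for every bounded-depth policy $\pi$ on the original menu.*

The proof perturbs the value function with Laplace noise on dyadic intervals. The value of a check then changes by a factor $1+O(\varepsilon)$ over the course of a batch. Each call pays for its own approximation error, so the ratio does not grow with the horizon.

### 4.3 Informative checks need little memory

**Proposition 6 (Window compilation).** *Suppose there are $M$ batches, and let $H=\lceil3\eta^{-6}\ln(n'/\theta)\rceil$. One can compute a policy and rational bounds $\bar F\ge F$ and $\bar r_j\in[r_j,1]$ such that*

$$\bar F+\sum_j\mu_j\bar r_j\le(1+3\varepsilon)V^*+O(\varepsilon)B_\mu.$$

*The time is $(2M+2)^{O(H)}$ times a polynomial in the lengths of the input and $\mu$.*

Multiplicative weights combines these policies into a mixture that nearly satisfies all $n$ risk constraints. Occasionally running the mixture twice and restoring the earlier checkpoint removes the remaining excess risk (Appendix D.2).

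## 5 What the guarantee covers

**The gain over ordered trees is unbounded.** Every safe ordered tree is feasible in (1), whatever its depth. The two-state example of Anonymous (2026, Appendix D.5) shows how much lower OPT can be. Take $(R_0,R_1)=(R,0)$, $b=(0,1)$, $\lambda=0$, and one unit-cost service with $\alpha=0$ and $\beta=1/2$. Every ordered tree costs at least $R/2$. Repeating until a clean report, with restart after $\lceil\log_2R\rceil$ bad reports, is safe and costs at most $3$. Our compiler therefore returns cost at most $3(1+\varepsilon)$.

**Test design is included.** If raw checks belong to the menu, the benchmark includes every sequential test built from them. It also includes interrupted tests, interleaved tests, and global allocation of risk.

**Limits.** The scheme is not fully polynomial, and its parameter dependence is too large for us to claim practical speed. Its output need not obey a prescribed limit on the number of calls. The theorem does not cover persistent error modes, unknown channels, or information carried by a service's duration.

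## 6 Related work

**Recovery and search.** The closest result is Theorem 3 of Anonymous (2026). Their information–replay bound applies to general policies on symmetric channels but yields no approximation ratio. Lemma 1 uses the same change-of-measure idea (see also Kaufmann et al., 2016). Noisy binary search has sharp query bounds for identification with uniform query costs (Ben-Or & Hassidim, 2008; Gretta & Price, 2023; Dereniowski et al., 2025). For unit-cost identification among $n$ general hypotheses, Gan et al. (2021) obtain an $O(s^{-1}\log(n/\delta)\log n)$ approximation, where $s$ is a separation parameter. Our objective is different and our tests are thresholds. The ratio $1+\varepsilon$ needs no separation assumption.

**Approximate planning.** Golowich et al. (2022) use short memory for additive approximation of observable partially observed decision processes in quasi-polynomial time. Their observability condition fails for a binary threshold report when $n>2$. Fu et al. (2018) group actions into blocks to approximate a class of stochastic dynamic programs. Both ideas have counterparts here.

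**Borrowed techniques.** Averaging Bellman inequalities to justify holding a control fixed is Krylov's (1999) method. Our perturbation is the dyadic Laplace mechanism for private counting (Dwork et al., 2010; Chan et al., 2011). We combine them to compare nonnegative Jensen gaps multiplicatively. We also use standard garbling (Blackwell, 1953), sequential likelihood tests (Wald, 1945), budget doubling, and multiplicative weights (Arora et al., 2012).

## 7 Conclusion

With fresh binary diagnostics, recovery can be compiled against all adaptive policies while keeping the statewise risk cap exact. The running time is polynomial in the parameter range stated after Theorem 3. Whether it can be made polynomial for unrestricted $L$, $\kappa$, and $\omega$ remains open.

## A Evidence, landmarks, and the guard

### A.1 Elementary facts about services

**Distances.** Let $P_s^\pm$ be the laws in (2), and let $\bar P_s=(m,1-m)$ be their midpoint. The squared Hellinger distance $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is convex in each argument and satisfies $\mathrm{TV}^2\le\mathsf H^2\le\chi^2$. The affinity $\sum\sqrt{P_s^+P_s^-}$ equals $m\sqrt{1-x^2}+(1-m)\sqrt{1-y^2}$. Since $mx^2+(1-m)y^2=h_s$,

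$$\chi^2(P_s^\pm\|\bar P_s)=h_s,\qquad h_s\le\mathsf H^2(P_s^+,P_s^-)\le2h_s.\tag{5}$$

**Garbling.** Give the truth a uniform prior and let $z$ be the posterior mean of $\sigma$. A call moves $z$ to $z\oplus x$ or $z\oplus(-y)$, where

$$z\oplus x=\frac{z+x}{1+zx}.$$

Randomly relabeling the report can replace these destinations by any two points between them on opposite sides of $z$. To see this, split each new destination into a mean-preserving mixture of the old ones and reverse the split by Bayes' rule. In particular, one call simulates any service at the same boundary with smaller $x$ and $y$.

**The cost of Locate.** A report has variance at most $2m(1-m)$. Its mean differs from $m$ by $\sqrt{m(1-m)h_s}$. By Chebyshev's inequality, $\lceil8/h_s\rceil$ calls determine the truth with error at most $1/4$. Majority voting reduces the error to $\theta^2$ with work $O(\omega\rho_s\log(1/\theta))$. Binary search needs $O(\log(L/\varepsilon))$ such decisions. The choice of $Q$ gives the bounds stated in Section 3.

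**Crowded levels.** Let $e<j\le e'$ be consecutive landmarks of level $v$. Call $v$ *crowded* for $j$ if an element of $A_v$ lies strictly between $e$ and $e'$. That element is not a landmark, so $e$ and $e'$ are the two landmarks of its group. Hence

$$v\text{ crowded for }j\quad\Longrightarrow\quad R_e\le(1+\varepsilon)R_{j-1}.\tag{6}$$

If $v\ge\ell_j$, take $a\in A_v$ with $a<j$ and $R_a\le v$. Either $a\le e$, or the level is crowded and $R_{j-1}\le R_a$. In both cases,

$$v\ge\ell_j\quad\Longrightarrow\quad R_e\le2v.\tag{7}$$

We use the following standard comparison of adaptive experiments.

**Lemma 7 (Adaptive coupling).** *Run one policy, stopping almost surely, in two environments. Let $D_t$ be the squared Hellinger distance between their report laws at call $t$. For every $\tau>0$, the runs can be coupled to disagree with probability at most $\mathbb P(\sum_tD_t>\tau)+\sqrt\tau$, where $\mathbb P$ refers to the first environment.*

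*Proof.* Fix the private coins. Halt before the call that would take the sum above $\tau$, or after $T$ calls. A call has affinity $1-D_t/2$. Backward induction shows that, with budget $\tau'$ remaining, the remaining transcripts have affinity at least $1-\tau'/2$. The halted transcripts therefore have total variation at most $\sqrt\tau$. Couple them optimally. The complete runs agree unless these transcripts differ or the first run was halted early. Let $T\to\infty$ and average over the coins. □

### A.2 Proof of the necessary scale

*Proof of Lemma 1.* The top level satisfies the definition of $\ell_j$ with $a=0$. The bottom level does not, because there $A_v=\{0\}$ and $R_0>2v$. Thus $v=\ell_j/2$ is a level, and $R_0>v$.

Put $k=\min(\{j\}\cup\{a:R_a\le v\})\ge1$. Every checkpoint below $k$ costs more than $v$, so $\mathbb P_j(K<k)\le C_j/v$.

A service separates states $k$ and $j$ only if $k\le a_s<j$. It then has $R_{a_s}\le v$, and minimality of $\ell_j$ forces $\rho_s>v$. By (5), $\mathbb E_j\sum_tD_t\le2C_j/v$. Lemma 7 with $\tau=1/16$ and Markov's inequality give

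$$\tfrac12\le\mathbb P_k(K<k)\le\frac{33C_j}{v}+\tfrac14.$$

Hence $C_j\ge v/132$. □

### A.3 Proof of the guard bound

*Proof of Lemma 2.* Sample in advance the unguarded run and an independent Locate outcome for every level. Let $v^*$ be the first level whose outcome would stop the run. The top level always does, so positive prices imply bounded depth.

If level $v$ falls due, the unguarded work satisfies $X>Qv$. All Locate calls through that level cost at most $2\varepsilon Qv$. A restore by the guard costs at most $2v\le\varepsilon Qv$. The guarded work is therefore at most $(1+3\varepsilon)X$. It is also at most $\omega Qv^*+3\varepsilon Qv^*\le2\omega Qv^*$.

When $v^*\le\ell_j$, these bounds give $(1+3\varepsilon)\min(X,u_j)$. By (7), $\mathbb P_j(v^*\ge2^i\ell_j)\le\theta^i$. Larger values of $v^*$ thus contribute at most $\sum_{i\ge1}(2\theta)^iu_j\le4\theta u_j$.

Finally, the guard restores an unsafe checkpoint only if a Locate call errs. □

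## B Menu reduction

The landmarks of all levels divide the states into $n_1=O(L^2/\varepsilon)$ intervals, called *regions*. All states in a region $S$ have the same correct Locate answers. A service is *interior* to an interval if the interval contains both $a_s$ and $a_s+1$.

Let $v_S$ be the first level that is crowded for $S$ or has $R_e\le2v$. It can be recognized from the Locate answers. It is not the bottom level, and $v_S/2$ is not crowded. Together with (7), this gives

$$v_S\le\ell_j\quad(j\in S),\qquad\rho_s>v_S/2\quad(s\text{ interior to }S).\tag{8}$$

### B.1 A nearly optimal policy with limited information

An *ideal policy* may call an errorless $\mathrm{Locate}(v)$ once per level, at charge $\varepsilon Qv$. Its other calls are *ordinary*.

**Lemma 8 (Limited information).** *There is an ideal policy $\pi^\circ$ with $F\le(1+O(\varepsilon))\mathrm{OPT}$ and $r_j\le(1+\varepsilon)\delta$ for all $j$. Whenever its Locate answers are those of a region $S$, its ordinary calls have total price at most $\Gamma v_S$ and total information $O(L\Gamma)$. These two bounds hold for every sequence of reports.*

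*Proof.* Take a feasible $\pi$ with $F(\pi)\le(1+\varepsilon)\mathrm{OPT}$. Let it restart on any history where it is undefined.

**Construction.** Follow $\pi$, running Locate at each due level up to and including $v_S$. If earlier Locate answers determine a requested service's truth, sample its report privately. Advance the meter as if the call had been made. This preserves the law of the simulated run.

If $v_S$ falls due, let $e$ be its left landmark and proceed as follows.

*Case A: $R_e\le\omega Qv_S/\varepsilon^5$.* Continue without further Locate calls. Restore $e$ if the meter is about to exceed $\Gamma v_S$.

*Case B: $R_e>\omega Qv_S/\varepsilon^5$.* Interrupt $\pi$ immediately. Put $\Delta=(R_e-R_{n-1}-\lambda)_+$. If $\Delta=0$ or $\delta<\varepsilon$, restore $e$.

Otherwise, we must match any savings that $\pi$ obtains by spending its remaining risk. Perform $\varepsilon^{-4}$ independent trial runs of $\pi$, again sampling reports privately when the truth is known. Halt each trial before its meter would exceed $Qv_S$, and perform none of their restores. Let $\hat r$ be the fraction that finish within this budget, counting the final payment. Restore $n-1$ with probability $\phi(\hat r)$ and $e$ otherwise, where

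$$\phi(r)=\frac{\delta-r}{1-r}\quad(r<\delta),\qquad\phi(r)=0\quad(r\ge\delta).$$

**Price and information.** The ordinary price is at most $\Gamma v_S$ in Case A. In Case B it is at most $(1+\varepsilon^{-4})Qv_S\le\Gamma v_S$.

Before the bottom level is processed, the information is at most $Q$. A level $v<v_S$ is not crowded, so its answer determines the truth of every service of rate at most $v$. Ordinary calls between levels $v$ and $2v$ thus have rates above $v$ and total price at most $2Qv$. They contribute at most $2Q$ information. Calls after level $v_S$ have rates above $v_S/2$ and contribute at most $2\Gamma$. The total is $O(L\Gamma)$.

**Cost and risk.** Fix $j\in S$. The applicable case depends only on $S$. As in Lemma 2, Locate adds at most $2\varepsilon X$, where $X$ is the work of $\pi$.

In Case A, a forced restore is safe and costs $R_e\le\varepsilon\Gamma v_S\le\varepsilon X$. Work grows by a factor of at most $1+3\varepsilon$, and risk does not grow.

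In Case B, $R_e>2v_S$, so the level is crowded. By (6),

$$R_{j-1}\ge(1-\varepsilon)R_e>Qv_S.$$

Every uninterrupted run is therefore unsafe. Let $r\le\delta$ be the probability of such a run. The probability that $\pi$ is interrupted and would have ended unsafely is at most $\delta-r$. Hence interrupted runs contribute at least

$$(1-r)(1-\varepsilon)R_e-\Delta(\delta-r)\tag{9}$$

to its expected terminal loss $R_K+\lambda\mathbf 1\{K\ge j\}$.

If no trials are used, our corresponding contribution is $(1-r)R_e$. This exceeds (9) by at most $2\varepsilon R_e$, and our risk is $r$.

If trials are used, $\phi$ is $2$-Lipschitz and $\hat r$ has standard deviation at most $\varepsilon^2/2$. Thus

$$\big|(1-r)\,\mathbb E\phi(\hat r)-(\delta-r)\big|\le\varepsilon^2.$$

Our risk is at most $\delta+\varepsilon^2\le(1+\varepsilon)\delta$. Our terminal contribution again exceeds (9) by at most $2\varepsilon R_e$. The trials cost at most $\varepsilon^{-4}\omega Qv_S\le\varepsilon R_e$.

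Since $\pi$ is safe with probability at least $1/2$, we have $C_j(\pi)\ge R_{j-1}/2\ge R_e/4$. All these additions are therefore $O(\varepsilon)C_j(\pi)$. Averaging over $b$ completes the proof. □

### B.2 Selecting representatives

*Proof of Proposition 4.* Put $\zeta=\theta^4\,9^{-\Gamma}/(n_1L\Gamma)$. Greedily divide each region into intervals, called *cells*, each of which is a singleton or has $\nu$-mass at most $\zeta|\nu|$. Two consecutive cells in a region have combined mass above $\zeta|\nu|$. There are thus $O(n_1+1/\zeta)$ cells.

The *type* of a service records the cells containing $a_s$ and $a_s+1$. It also records $\lfloor\log_{1+\zeta}(\cdot)\rfloor$ of each of $x,y,t^b,t^g$. Keep one representative per type and every service used by Locate. The resulting size is polynomial in $L/\zeta$, hence $e^{O(\Gamma)}$. The selection time is as claimed.

**Emulation.** When $\pi^\circ$ requests an ordinary call to $s$, call its representative. Garble the report to parameters $(x_s,y_s)/(1+\zeta)$ and pass it to $\pi^\circ$. If the representative has truth $\sigma$, this report has law

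$$\frac1{1+\zeta}P_s^\sigma+\frac\zeta{1+\zeta}\bar P_s.$$

In state $j$, the two services have the same truth unless $s$ is interior to the cell of $j$. Call such a request *suspect*. By (5) and convexity, the squared Hellinger error is at most $2h_s$ for a suspect request and at most $\zeta h_s$ otherwise.

**Suspect requests are rare.** For $j\in S$, let $E_j$ be the event that the suspect requests of $\pi^\circ$ have total price above $\theta^2v_S$.

Define a reference law $\bar{\mathbb P}_S$ as follows. Locate gives the answers of $S$. Calls interior to $S$ use their midpoint laws. Other calls use the truth shared by all states of $S$.

By Lemma 8 and (8), interior calls have total information at most $2\Gamma$. Let $\Lambda$ be the running likelihood ratio of $\mathbb P_j$ to $\bar{\mathbb P}_S$. By (5), $\Lambda^2\exp(-\sum h_s)$ is a supermartingale under $\bar{\mathbb P}_S$, where the sum covers interior calls so far. Hence $\bar{\mathbb E}_S\Lambda^2\le e^{2\Gamma}$, and Cauchy–Schwarz gives

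$$\mathbb P_j(E_j)\le e^\Gamma\sqrt{\bar{\mathbb P}_S(E_j)}.$$

On any transcript, at most $\Gamma/\theta^2$ cells receive interior calls of total price above $\theta^2v_S$. None of them is a singleton. Therefore

$$\sum_S\sum_{j\in S}\nu_j\bar{\mathbb P}_S(E_j)\le n_1\Gamma\theta^{-2}\zeta|\nu|\le\theta^2e^{-2\Gamma}|\nu|.$$

A second application of Cauchy–Schwarz yields

$$\sum_j\nu_j\mathbb P_j(E_j)\le\theta|\nu|.\tag{10}$$

**Comparison.** Outside $E_j$, suspect requests have total information at most $2\theta^2$, by (8). The Hellinger errors then sum to at most $4\theta^2+O(\zeta L\Gamma)=O(\theta^2)$. By Lemma 7, the original and emulated runs agree and avoid $E_j$, except with probability $2\mathbb P_j(E_j)+O(\theta)$.

On that event, the emulated work is at most $(1+\zeta)X+2\omega\theta^2v_S$. By (8), the last term is at most $\theta u_j$.

Now implement Locate with real calls, restarting if its answers contradict each other. This changes the run with probability $O(L\theta)$. By (10), the resulting policy satisfies

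$$\widehat F_\mu\le(1+\zeta)F_\mu(\pi^\circ)+O(L\theta)|\nu|.$$

Lemma 8 gives $F_\mu(\pi^\circ)\le(1+O(\varepsilon))B_\mu$. Apply the guard and (4). The guarded policy uses only selected services. □

## C Batching without a horizon loss

### C.1 Construction

Use the posterior coordinate of Appendix A.1, starting at $z=0$. For $|z|\le\eta$,

$$(z\oplus x)-z=\frac{x(1-z^2)}{1+zx}\ge(1-\eta)x.$$

Likewise, the downward step is at least $(1-\eta)y$. Write $x^\circ=(1-\eta)x$ and $y^\circ=(1-\eta)y$. A garbled sequence of calls that ends at $x'$ or $-y'$ implements the binary service with parameters $(x',y')$.

**(a) Two small steps: $x,y\le\eta^2$.** Garble the steps to $+x^\circ$ and $-y^\circ$, clipping and stopping at $\pm\eta$. Thus $x'=y'=\eta$.

To count calls, use the potential $(\eta+x^\circ-z)(\eta+y^\circ+z)/(x^\circ y^\circ)$, reset to zero on stopping. A step that cannot stop lowers its mean by exactly one.

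Suppose instead that the upper end is at distance $t\le x^\circ$. The mean of the quadratic does not increase. The reset removes $(2\eta+y^\circ)/y^\circ$ with probability $y^\circ/(t+y^\circ)$, so the total decrease is at least one. The lower end is symmetric, and one step cannot reach both ends.

The initial potential therefore bounds the expected number of calls under the uniform prior. Conditioning on a truth multiplies history probabilities by at most $1+\eta$. We may take

$$M_s=\frac{(1+\eta)(\eta+\eta^2)^2}{x^\circ y^\circ}=(1+O(\eta))\frac{\eta^2}{xy}.$$

**(b) A rare large step: $x>\eta^2$ and $y<\eta^4$.** Put $y'=\eta^3$ and $x'=(-y')\oplus x\ge x-y'$. From any $z\in(-y',0]$, the upward destination is at least $x'$. Garble the destinations to $x'$ and $\max(-y',z-y^\circ)$, stopping at $x'$ or $-y'$. The number of calls is at most

$$M_s=1+y'/y^\circ=(1+O(\eta))\,y'/y.$$

The case with $x$ and $y$ exchanged is symmetric.

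**(c) All other services.** Keep the service, with $M_s=1$.

In every case $x'y'\ge\eta^6$. All parameters are rational, with $O(L+\log(1/\eta))$ bits.

### C.2 Proof of the batching bound

*Proof of Proposition 5.* Index vectors by atoms and multiply them coordinatewise. Let $\mathbf c_s(i)$ be the prior mass of atom $i$ times the cost of $s$ there. The terminal loss vector for checkpoint $k$ is

$$\mathbf l_k(i)=\sum_{j\in i}\big[b_jR_k+(\lambda b_j+\mu_j)\mathbf 1\{k\ge j\}\big].$$

For $w\ge0$, let $V(w)$ be the infimum, over finite batch trees, of the objective with atom $i$ weighted by $w_i$. This function is finite, concave, monotone, and positively homogeneous. Also $V(\mathbf 1)=V^*$.

**Smoothing.** Give each dyadic interval of $\{1,\dots,2^{d-1}\}$ an independent Laplace variable of scale $\tau=\varepsilon/d^2$. Let $\xi_i$ be the sum over the $d$ intervals containing $i$. Define

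$$U(w)=\mathbb E\,V(we^\xi).$$

We have $\mathbb Ee^{\xi_i}=(1-\tau^2)^{-d}=1+O(\varepsilon)$. The largest absolute value among the $2^d-1$ variables has mean $\tau\sum_{i<2^d}1/i\le\tau d$. Thus $\mathbb E\max_i|\xi_i|\le\varepsilon$. Monotonicity, homogeneity, and Jensen's inequality give the first inequality below. Stopping immediately gives the second:

$$U(\mathbf 1)\ge e^{-\varepsilon}V^*,\qquad U(w)\le(1+O(\varepsilon))\langle w,\mathbf l_k\rangle.\tag{11}$$

Fix a boundary, with truth vector $\sigma$. Define the Jensen gap

$$g_{x,y}(w)=U(w)-\frac y{x+y}U\big(w(1+x\sigma)\big)-\frac x{x+y}U\big(w(1-y\sigma)\big).$$

A tree may begin with the batch of $s$. Averaging the corresponding Bellman inequality for $V$ gives

$$g_{x',y'}(w)\le(1+O(\varepsilon))M_s\langle w,\mathbf c_s\rangle.\tag{12}$$

**Stability of gaps.** For $|z|\le\eta$, multiplication by $1+z\sigma$ has two effects. It multiplies every weight by $1-z$. It also shifts the log weights on a prefix by $\log\frac{1+z}{1-z}$, which has absolute value at most $3\eta$.

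A prefix is a disjoint union of at most $d$ dyadic intervals. Shifting their Laplace variables changes the joint density by a factor within $\exp(\pm3d\eta/\tau)=e^{\pm3\varepsilon}$. The gap of $U$ is an average of gaps of $V$, which are homogeneous and *nonnegative*. Consequently, for all $x,y\in(0,1]$,

$$g_{x,y}\big(w(1+z\sigma)\big)=(1\pm O(\varepsilon))\,g_{x,y}(w)\qquad(|z|\le\eta).\tag{13}$$

**Nearly constant curvature.** Fix $w$ and put $f(z)=U(w(1+z\sigma))$. This function is concave on $[-1,1]$. We have

$$(1+z\sigma)(1+x\sigma)=(1+zx)\big(1+(z\oplus x)\sigma\big).$$

By homogeneity, the left side of (13) is therefore the height of $f(z)$ above its chord between $z\oplus(-y)$ and $z\oplus x$.

We claim that there are $\gamma_-\ge0$ and $\gamma_+=(1+O(\varepsilon))\gamma_-$ such that

$$f+\gamma_-z^2\text{ is concave and }f+\gamma_+z^2\text{ is convex on }[-\eta,\eta].\tag{14}$$

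Take the grid $z_i=\tanh(it)$ for $|i|\le I$, where $\tanh(It)=\eta$. Put $q=\tanh t$ and $\gamma=g_{q,q}(w)/q^2$. Since $z_{i\pm1}=z_i\oplus(\pm q)$, Equation (13) shows that $f(z_i)$ lies $(1\pm O(\varepsilon))\gamma q^2$ above the chord between its neighbors. For the function $-z^2$, the corresponding height is

$$(z_{i+1}-z_i)(z_i-z_{i-1})=(1\pm O(\eta))q^2.$$

Thus (14) holds on the grid with $\gamma_\pm=(1\pm c\varepsilon)\gamma$, for an absolute constant $c$. The points $-\eta,0,\eta$ give $\gamma_-\eta^2\le f(0)-\frac12(f(\eta)+f(-\eta))$, which bounds $\gamma$ independently of $I$. Let $I\to\infty$ along a subsequence on which $\gamma$ converges. Continuity of $f$ on $(-1,1)$ proves (14).

**One call against one batch.** We next show that

$$M_s\,g_{x,y}(w)\le(1+O(\varepsilon))\,g_{x',y'}(w).\tag{15}$$

Case (c) is immediate. In case (a), Equation (14) gives $g_{x,y}(w)\le\gamma_+xy$ and $g_{\eta,\eta}(w)\ge\gamma_-\eta^2$, which proves (15).

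In case (b), write $f[u,v]$ for a chord slope and put $A=f[0,y']-f[0,x]$. Then

$$g_{x,y}(w)=\frac{xy}{x+y}\big(f[-y,0]-f[0,x]\big)\le y\big(A+f[-y,0]-f[0,y']\big).$$

By (14) and concavity of $f$,

$$f[-y,0]-f[0,y']\le2\gamma_+\eta^3,\qquad A\ge f[0,y']-f[0,\eta^2]\ge\gamma_-\eta^2/2.$$

Hence $g_{x,y}(w)\le(1+O(\eta))yA$. Since $y'\oplus(-y')=0$ and $y'\oplus x'=x$, the chord interpretation gives

$$y'A=g_{x',y'}\big(w(1+y'\sigma)\big).$$

Equation (13) and the value of $M_s$ now prove (15).

**Summing along a policy.** Equations (12) and (15) give, for every original service,

$$U(w)\le(1+O(\varepsilon))\langle w,\mathbf c_s\rangle+\sum_oU\big(wP_s(o\mid\cdot)\big).$$

The continuation terms have coefficient one. Fix the private coins of $\pi$ and induct on its depth, using (11) at the leaves. Averaging over the coins yields $U(\mathbf 1)\le(1+O(\varepsilon))F_\mu(\pi)$. The first inequality in (11) completes the proof. □

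## D Compilation and exact statewise safety

### D.1 The window recurrence

*Proof of Proposition 6.* Put $\theta'=\theta/n'$. Maintain an interval $I$ of atoms, initially all of them. Store the multiset $\mathcal H$ of observed batch–report pairs whose boundaries separate two atoms of $I$. Up to a common factor, the likelihoods in $I$ are

$$w_i=\prod_{(s,o)\in\mathcal H}P_s(o\mid i).$$

After each report, repeatedly delete an endpoint whose likelihood is below $\theta'$ times the maximum in $I$. Then discard pairs that no longer separate atoms of $I$. Declare *overflow* if more than $2H$ pairs remain or all likelihoods in $I$ vanish. Call the run *lost* once the true atom is deleted or overflow occurs.

**Loss is unlikely under every policy.** Let $i$ be the true atom. For another atom $k$, let $\Lambda_k$ be its likelihood ratio against $i$, and let $N_k$ count the calls separating the two. Under $i$, both

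$$\Lambda_k\qquad\text{and}\qquad\sqrt{\Lambda_k}\,e^{\eta^6N_k/2}$$

are nonnegative supermartingales starting at one. For the second, (5) bounds the affinity of a separating call by $1-\eta^6/2$. By the maximal inequality, each reaches $1/\theta'$ with probability at most $\theta'$.

Deletion of $i$ requires $\Lambda_k>1/\theta'$ for some $k$. Suppose overflow occurs with $i\in I$. The likelihood of $i$ is almost surely positive, so more than $2H$ pairs remain. Each separates $i$ from an endpoint. Some endpoint $k$ therefore has $N_k>H$ and $\Lambda_k\ge\theta'$, which takes the second supermartingale above $1/\theta'$. The probability of loss is thus at most $2n'\theta'=2\theta$.

**Optimizing until loss.** Charge nothing after a run is lost. Let $\mathbf c_s$ now denote a batch's cost vector, and restrict inner products to $I$. The optimal value satisfies

$$W(I,\mathcal H)=\min\Big\{\min_k\langle w,\mathbf l_k\rangle,\ \min_{s\text{ interior to }I}\Big[\langle w,\mathbf c_s\rangle+\sum_o\psi_oW(I_o,\mathcal H_o)\Big]\Big\}.\tag{16}$$

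Here $(I_o,\mathcal H_o)$ is the updated state and $\psi_o$ is the common likelihood of the newly discarded pairs. Overflow has value zero.

A call that is not interior to $I$ has nonnegative cost and acts as a coin flip on $I$. Omitting such calls cannot increase the optimum. Induction on tree depth therefore shows that the initial value $W_0$ is at most the objective of every finite batch tree. Hence $W_0\le V^*$.

There are at most $n'^2(2M+1)^{2H}$ states, and $n'\le M+1$. Every transition shrinks $I$ or enlarges $\mathcal H$. The recurrence is thus acyclic, with depth at most $n'(2H+1)$. Its probabilities have a common denominator, namely the product of all batch denominators raised to this depth. Exact rational evaluation therefore meets the stated time bound.

**The executable policy.** Follow the minimizing actions and restart on overflow. Backward recursion computes, for every original state $j$, the expected work $C_j^0$ before loss and the probability $r_j^0$ of an unsafe restore before loss. They satisfy

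$$W_0=\sum_j\big[b_jC_j^0+(\lambda b_j+\mu_j)r_j^0\big].$$

Apply the guard, metering batches at their charged prices. These charges bound their executed expected costs. Lemma 2 gives the upper bounds

$$\bar C_j=(1+3\varepsilon)(C_j^0+2\theta u_j)+4\theta u_j,\qquad\bar r_j=\min\{1,\ r_j^0+(2L+5)\theta\}.$$

Set $\bar F=\sum_jb_j(\bar C_j+\lambda\bar r_j)$. Then

$$\bar F+\sum_j\mu_j\bar r_j\le(1+3\varepsilon)W_0+O(L\theta)|\nu|,$$

and (4) completes the proof. □

### D.2 Proof of the main theorem

*Proof of Theorem 3.* Given $\mu$, Propositions 4–6 produce a policy and valid upper bounds with

$$\bar F+\sum_j\mu_j\bar r_j\le(1+O(\varepsilon))\Big(\mathrm{OPT}+\delta\sum_j\mu_j\Big).\tag{17}$$

**Meeting all constraints approximately.** First suppose that we know $T\in[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$. Maintain $n+1$ weights, initially one, with normalized values $p_0,\dots,p_n$. In each round, use

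$$\mu_j=\frac{Tp_j}{\delta(p_0+\varepsilon)}.$$

Put $G_0=\bar F/T$ and $G_j=\bar r_j/\delta$. Multiplying (17) by $(p_0+\varepsilon)/T$ gives

$$\varepsilon G_0+\sum_{i=0}^np_iG_i\le1+O(\varepsilon).$$

In particular, every $G_i$ lies in $[0,G]$, where $G=\kappa+2/\varepsilon$. Multiply weight $i$ by $1+\varepsilon G_i/G$. After $t$ rounds, comparing weight $i$ with the total weight gives

$$(1+\varepsilon)^{\sum G_i/G}\le(n+1)\exp\big(\varepsilon(1+O(\varepsilon))t/G\big),$$

where the sum runs over rounds. Take $t=\lceil G\varepsilon^{-2}\ln(n+1)\rceil$. Every $G_i$ then averages at most $1+c_1\varepsilon$, for an absolute constant $c_1$. The uniform mixture of the returned policies has

$$F\le(1+c_1\varepsilon)T,\qquad r_j\le(1+c_1\varepsilon)\delta.\tag{18}$$

To find $T$, try a geometric grid of ratio $1+\varepsilon$ from $\sum_jb_j\ell_j/264$ to $(1+\varepsilon)R_0$. It has $O(L/\varepsilon)$ points. Keep the smallest $T$ whose averaged upper bounds certify (18). Those bounds are valid for every guess, and some guess of size at most $(1+\varepsilon)\mathrm{OPT}$ succeeds.

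**Removing the excess risk.** With probability $q=4c_1\varepsilon$, run two independent copies of the mixture without restoring, and then restore the earlier of their checkpoints. Otherwise run one copy.

Since $R_{\min(K,K')}\le R_K+R_{K'}$, expected work grows by a factor of at most $1+q$. The earlier checkpoint is unsafe only if both are. For small $\varepsilon$, Equation (18) gives $r_j\le3/4$. The new risk is therefore

$$(1-q)r_j+qr_j^2\le(1-c_1\varepsilon)r_j\le\delta.$$

The failure penalty does not increase. The final objective is at most $(1+O(\varepsilon))\mathrm{OPT}$.

**Running time.** The total number of rounds is polynomial in $\kappa$, $L$, $1/\varepsilon$, and $\log n$. The bit lengths of $\bar F$ and $\bar r_j$ have bounds independent of $\mu$. The weights' bit lengths therefore grow at most linearly with the number of rounds.

Proposition 4 gives $M,n'\le e^{O(\Gamma)}$. Thus $d=O(\Gamma)$ and $H=\Gamma^{O(1)}$. The total time is $N^{O(1)}\exp(\Gamma^{O(1)})$, which is bound (i) by (3).

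For bound (ii), retain the full menu. Guarding a nearly optimal feasible policy supplies the bounded-depth comparison policy for Proposition 5, so (17) still holds. Now $M,n'\le N$ and $H=(\varepsilon^{-1}\log(N\kappa\omega))^{O(1)}$. Proposition 6 gives the stated time. □
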